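\documentclass{elsart}
\usepackage{amssymb,amsfonts}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\rank}{\mathop{\rm rank}\nolimits}
\newcommand{\cone}{\mathop{\rm Cone}\nolimits}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\beas}{\begin{eqnarray*}}
\newcommand{\eeas}{\end{eqnarray*}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{frontmatter}
\title{Interpolation without Swelling on the Closed Cone of Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
For every $n$ and every $\alpha>0$ we construct a unitarily invariant, homogeneous CAT(0) metric on the $n\times n$ positive semidefinite matrices, singular ones included, which induces the usual topology and makes all the functions
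\[
(\lambda_1\lambda_2\cdots\lambda_k)^{\alpha/k},\qquad k=1,\ldots,n,
\]
geodesically convex. Here $\lambda_1\ge\cdots\ge\lambda_n$ are the eigenvalues.
The resulting interpolants and means of diffusion tensors are unique, locally H\"older continuous in the data, and free of swelling.
For $n\ge3$, every metric with these properties joins some pair of positive definite matrices through the zero matrix. For ours this requires a condition number above $e^{c_n/\alpha}$, with $c_n>0$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In diffusion tensor imaging (DTI) each point of a grid carries a $3\times3$ covariance matrix, and these matrices have to be interpolated and averaged. The customary procedure \cite{dryden,zhou} starts from a metric on the cone of positive semidefinite matrices. One interpolates along a shortest path $D(p)$, $0\le p\le1$, from $D_1$ to $D_2$, and one averages by minimising a weighted sum of squared distances.

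Two things are asked of the metric. It should not cause \emph{swelling}: the diffusion ellipsoid of the result should be no larger than those of the data. It should also cope with matrices that are singular, or nearly so. To measure the size of an $n\times n$ matrix $D\ge0$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ we use
\[
v_k(D)=(\lambda_1\lambda_2\cdots\lambda_k)^{1/k},\qquad k=1,\ldots,n.
\]
For $n=3$ these are, up to powers and constant factors, the length of the ellipsoid, its largest cross-sectional area, and its volume.

The affine-invariant Riemannian metric \cite[Chapter 6]{bhatia} and the log-Euclidean metric \cite{arsigny} meet the first demand. Their geodesics satisfy
\be
v_k(D(p))\le v_k(D_1)^{1-p}\,v_k(D_2)^p \label{eq:log}
\ee
for all $k$; see \cite{AH}. They fail the second, because they put singular matrices at infinite distance. Passing to a limit does not help. For example, the geometric mean of two rank-one projectors is zero whenever they differ, however slightly.

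The Euclidean root metric and the Procrustes (or Bures--Wasserstein) metric behave the other way round. With $Q_i=D_i^{1/2}$ and the polar decomposition $Q_2Q_1=U|Q_2Q_1|$, their geodesics are
\[
D_H(p)=((1-p)Q_1+pQ_2)^2,\qquad D_S(p)=|(1-p)Q_1+pU^*Q_2|^2 .
\]
Both metrics are finite on the closed cone. Audenaert \cite{aud} proved that $\det D_S(p)\le\det D_H(p)$, so the Procrustes path swells less; further comparisons are in \cite{BJL,zhou}. Still, both can swell by an arbitrarily large factor. The matrices $\diag(1,\epsilon)$ and $\diag(\epsilon,1)$ have determinant $\epsilon$, while in either metric their midpoint has determinant above $1/16$. Moreover, Procrustes geodesics between singular matrices need not be unique \cite{TP}.

Other proposals treat one rank at a time. The methods of \cite{collard,jung} interpolate eigenvalues and eigenvectors separately and avoid swelling of the determinant for positive definite matrices. The metric of \cite{BS} and the rank-preserving mean of \cite{BCS} are defined for matrices of a fixed rank, the latter under a closeness condition on the ranges.

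We ask whether one really has to choose between the two demands. Our main result says that one does not. There is a metric on the whole closed cone whose geodesics are unique, depend continuously on their endpoints, and swell none of the $v_k$. They satisfy (\ref{eq:log}) with the geometric mean replaced by a power mean of any prescribed positive order. We also determine what this costs. The result is an existence theorem: the metric is given by a recursion containing constants that we do not compute, and we have no closed formula for its geodesics. Extrapolation is not considered.

\section{Main Result}
We write $\cP_n$ for the cone of $n\times n$ positive semidefinite matrices and $\cP_n^\circ$ for the positive definite ones. Matrices may be real or complex; in the real case ``unitary'' means orthogonal. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. Two distances are \emph{H\"older equivalent} on a set if each is at most a constant times a positive power of the other. The notion of a CAT(0) space is recalled in Section \ref{sec:cat}.

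\begin{theorem}\label{th:main}
For every $n\ge1$ and $\alpha>0$ there is a metric $d_\alpha$ on $\cP_n$ with the following properties.
\begin{itemize}
\item[(a)] It induces the usual topology and is H\"older equivalent to the norm distance on bounded sets. On $\cP_n^\circ$ it is the distance of a smooth Riemannian metric.
\item[(b)] $d_\alpha(tUAU^*,tUBU^*)=t^\alpha d_\alpha(A,B)$ for $t>0$ and unitary $U$.
\item[(c)] $(\cP_n,d_\alpha)$ is CAT(0). In particular, any $D_1,D_2\in\cP_n$ are joined by a unique geodesic $D(p)$.
\item[(d)] For $0\le p\le1$ and $k=1,\ldots,n$,
\be
v_k(D(p))^\alpha\le(1-p)\,v_k(D_1)^\alpha+p\,v_k(D_2)^\alpha. \label{eq:main}
\ee
\end{itemize}
\end{theorem}

The limiting case $\alpha=0$, which is (\ref{eq:log}), is impossible on the closed cone: a path from $I$ to $0$ would have to be singular for all $p>0$.

For $\alpha\le1/2$ and $D_1,D_2\in\cP_n^\circ$ the theorem extends Audenaert's inequality to the chain
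\[
\det D(p)\le\Big((1-p)(\det Q_1)^{1/n}+p(\det Q_2)^{1/n}\Big)^{2n}\le\det D_S(p)\le\det D_H(p).
\]
The first step is (\ref{eq:main}) with $k=n$, together with the monotonicity of power means. The second is Minkowski's determinant inequality for $((1-p)Q_1+pU^*Q_2)Q_1=(1-p)Q_1^2+p|Q_2Q_1|$.

The same metrics average any number of matrices. Below, $\lambda(D)$ is the vector of decreasingly ordered eigenvalues, and powers of vectors are taken entrywise. For such ordered vectors, $x\prec_{w,\log}y$ means that $x_1\cdots x_k\le y_1\cdots y_k$ for all $k$.

\begin{corollary}\label{cor:mean}
Let $d_\alpha$ be the metrics constructed in the proof of Theorem \ref{th:main}. For $D_1,\ldots,D_N\in\cP_n$ and positive weights $p_i$ with sum $1$, the function $\sum_ip_i\,d_\alpha(\cdot,D_i)^2$ has a unique minimiser $M_\alpha$, with these properties.
\begin{itemize}
\item[(a)] $v_k(M_\alpha)^\alpha\le\sum_ip_i\,v_k(D_i)^\alpha$ for all $k$. Hence $\rank M_\alpha\le\max_i\rank D_i$ and
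\[
\lambda(M_\alpha)\prec_{w,\log}\Big(\sum_ip_i\,\lambda(D_i)^\alpha\Big)^{1/\alpha}.
\]
\item[(b)] $M_\alpha$ is H\"older continuous in $(D_1,\ldots,D_N)$ on bounded sets.
\item[(c)] Let all $D_i$ be positive definite. Then $M_\alpha\to\exp(\sum_ip_i\log D_i)$ as $\alpha\to0$. Also, $M_\alpha$ is positive definite whenever all $D_i$ have condition number at most $e^{c_n/\alpha}$, where $c_n>0$ depends only on $n$.
\end{itemize}
\end{corollary}

For $n\ge3$ some restriction on the data is needed in the last statement, and this is no defect of our construction. Say that a function \emph{does not swell} if along each geodesic it is at most the larger of its values at the endpoints.

\begin{theorem}\label{th:price}
(a) Let $2\le k\le n-1$. Let $d$ be a CAT(0) metric on $\cP_n$ that induces the usual topology and satisfies Theorem \ref{th:main}(b) for some $\alpha>0$. If neither $v_k$ nor $v_n$ swells, then some geodesic between two positive definite matrices passes through $0$.

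(b) For every $n$ and $\alpha>0$ there is a metric that satisfies Theorem \ref{th:main}(a)--(c), satisfies (\ref{eq:main}) for $k=1$ and $k=n$, and in which $\cP_n^\circ$ is geodesically convex.
\end{theorem}

Part (b) is elementary and covers the case $n=2$ of Theorem \ref{th:main}. The difficulty begins with $n=3$, the dimension of DTI, where areas and volumes have to be controlled together.

In Section \ref{sec:cat} we collect what we need about curvature bounds in metric spaces. Section \ref{sec:metric} defines the metric. Theorem \ref{th:main} and its corollary are proved in Section \ref{sec:proof}, and Theorem \ref{th:price} in Section \ref{sec:price}.

\section{Curvature Bounds\label{sec:cat}}
Our references for this section are \cite[Chapters I.5 and II.1--II.3]{BH} and \cite{BBI}. A \emph{geodesic} is a shortest path traversed at constant speed, and a space is geodesic if any two points are joined by one. A function is \emph{convex} if it is convex along every geodesic. A complete geodesic space is CAT(0) if
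\be
d(x,z)^2\le\frac12d(x,z_0)^2+\frac12d(x,z_1)^2-\frac14d(z_0,z_1)^2 \label{eq:cn}
\ee
whenever $z$ is a midpoint of $z_0$ and $z_1$. Then geodesics are unique, balls are convex, and the distance between two geodesics is a convex function of the parameter. Products of CAT(0) spaces are CAT(0).

For $\kappa>0$, a space is CAT($\kappa$) if its triangles of perimeter less than $2\pi/\sqrt\kappa$ are no thicker than those of the sphere of curvature $\kappa$. In that case geodesics of length less than $\pi/\sqrt\kappa$ are unique, and balls of radius less than $\pi/(2\sqrt\kappa)$ are convex. The condition becomes weaker as $\kappa\ge0$ increases.

For a metric space $(Y,d_Y)$ and $R>0$, let $RY$ be the same space with distances multiplied by $R$. The cone $\cone(RY)$ is $[0,\infty)\times Y$, with $\{0\}\times Y$ identified to an apex, and with distance
\[
d((r_0,z_0),(r_1,z_1))^2=r_0^2+r_1^2-2r_0r_1\cos\theta,\qquad \theta=\min(\pi,Rd_Y(z_0,z_1)).
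\]
If $d_Y$ comes from a Riemannian metric $h$, complete or not, this is the distance of $dr^2+R^2r^2h$. Berestovskii's theorem \cite[II.3.14]{BH} says that, for complete $Y$, the cone is CAT(0) if and only if $RY$ is CAT(1). Its geodesics then pass through the apex if $\theta=\pi$. If $\theta<\pi$ they are straight segments in the flat sector over the geodesic from $z_0$ to $z_1$.

We will recognise curvature bounds by a theorem of Lytchak and Wenger \cite[Theorems 1.1 and 1.4]{LW}. For $\kappa\ge0$ and $L<2\pi/\sqrt\kappa$, let $A_\kappa(L)$ be the area of the (smaller) disc of perimeter $L$ in the plane or sphere of curvature $\kappa$. The theorem says that a compact geodesic space is CAT($\kappa$) if and only if, for all such $L$, every closed Lipschitz curve of length at most $L$ has filling area at most $A_\kappa(L)$. The filling area is the infimum of the parametrised Hausdorff areas of Lipschitz discs bounded by the curve.

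\begin{lemma}\label{lem:crit}
Let $Y$ be a compact geodesic space and $C,L_0>0$. Suppose that every closed ball of radius $L\le L_0$ in $Y$ lies in a set that is $(1+CL^2)$-bi-Lipschitz equivalent to a closed ball of a CAT(0) space. Then $RY$ is CAT(1) for all large $R$.
\end{lemma}
\textit{Proof.}
A closed curve of length at most $L$ lies in a ball of radius $L$. Transfer it to the CAT(0) ball, which is compact, fill it there, and transfer the filling back. For $L\le L_0$ this bounds its filling area by
\[
(1+CL^2)^4\frac{L^2}{4\pi}\le(1+C'L^2)\frac{L^2}{4\pi}.
\]
On the sphere $4\pi A_\kappa=L^2+\kappa A_\kappa^2$, so that $A_\kappa(L)\ge(1+\kappa L^2/16\pi^2)L^2/4\pi$. Hence $Y$ is CAT($\kappa$) once $\kappa\ge16\pi^2C'$ and $2\pi/\sqrt\kappa\le L_0$. Take $R^2\ge\kappa$.
\qed

\begin{lemma}\label{lem:convex}
Let $Y$ be as in Lemma \ref{lem:crit}, and let $\psi\ge0$ be continuous on $Y$. Suppose there is a constant $C$ such that
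\be
\psi(z)\le(1+CL^2)\,\frac{\psi(z_0)+\psi(z_1)}2 \label{eq:almost}
\ee
whenever $L=d_Y(z_0,z_1)$ is small enough and $z$ is the midpoint of $z_0$ and $z_1$. Then $F(r,z)=r\psi(z)$ is convex on $\cone(RY)$ for all large $R$.
\end{lemma}
\textit{Proof.}
Along a radial geodesic $F$ is linear. Along a geodesic through the apex it is non-negative, linear on either side of the apex and zero there, hence convex.

Any other geodesic lies in a flat sector of angle less than $\pi$, with its endpoints on the two edges. Let $\Lambda$ be the linear function on the sector that equals $F$ on the edges. For large $R$, (\ref{eq:almost}) applies whenever $\theta=RL<\pi$, and
\[
1+CL^2\le1+\theta^2/8\le1/\cos(\theta/2).
\]
The unit bisector of two unit vectors $e_0,e_1$ at angle $\theta$ is $(e_0+e_1)/(2\cos(\theta/2))$. So if $F\le\Lambda$ on two rays of the sector, the same holds on their bisector. Repeated bisection and continuity give $F\le\Lambda$ on the whole sector, as required.
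\qed

\section{The Metric\label{sec:metric}}
Near a matrix of rank $j$, the cone $\cP_n$ is a bundle whose fibre is the smaller cone $\cP_{n-j}$. We will put the previously constructed metric on these fibres, and then make $\cP_n$ a cone with a very wide opening. Metrics of this general shape are known on stratified spaces as iterated edge metrics; see, for example, \cite{BKMR}. A model for the outcome is the Weil--Petersson completion of Teichm\"uller space, a CAT(0) space with convex boundary strata \cite{wolpert}.

We first need smooth substitutes for the ordered eigenvalues. Let $\mu_1,\mu_2,\ldots$ be independent random variables with a common smooth density supported in $[1,2]$. For $D\in\cP_n$ let $\ell_j(D)$ be the expectation of the $j$-th largest of $\mu_1\lambda_1,\ldots,\mu_n\lambda_n$, and put $\ell_{n+1}=0$. These functions are Lipschitz, homogeneous of degree one and non-increasing in $j$, and
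\[
\lambda_j\le\ell_j\le2\lambda_j .
\]
Being a multiplicative convolution, $\ell_j$ is a smooth symmetric function of positive eigenvalues. It is therefore a smooth function of their elementary symmetric polynomials \cite{glaeser}, and so of $D\in\cP_n^\circ$. In the same way $\ell_1,\ldots,\ell_j$ are smooth on the manifold $\cB_j$ of matrices in $\cP_n$ of rank $j$.

Suppose $\lambda_j>\lambda_{j+1}$. The \emph{head} $H_j\in\cB_j$ of $D$ is obtained by setting $\lambda_{j+1},\ldots,\lambda_n$ to zero. The \emph{tail} is
\[
T_j=(D-H_j)/\ell_j(D),
\]
which we also regard as an operator on $E_j=\ker H_j$. For $j=n$ we put $H_n=D$, and there is no tail. If $\lambda_j>2\lambda_{j+1}$, the factors $\mu_i$ cannot move an eigenvalue across the gap, so
\be
\ell_i(D)=\ell_i(H_j)\quad(i\le j),\qquad \ell_{j+i}(D)=\ell_j(D)\,\ell_i(T_j)\quad(i\ge1). \label{eq:local}
\ee
Along a curve $D(t)$ we denote derivatives by dots, and write $\nabla T_j$ for the compression of $\dot T_j$ to $E_j$.

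Next we choose smooth cut-off functions $\eta,\zeta\ge0$ on $[0,\infty)$. The function $\eta$ equals $1$ on $[0,1/6]$ and is positive exactly on $[0,1/5)$. The function $\zeta$ is positive exactly on $(6^{-n},\infty)$. Put
\[
\chi_j=\zeta(\ell_j/\ell_1)\,\eta(\ell_{j+1}/\ell_j).
\]
For $j<n$ we have $\lambda_j>2\lambda_{j+1}$ on the support of $\chi_j$. Furthermore,
\be
\mbox{every } D\ne0 \mbox{ has } \chi_j(D)>0 \mbox{ for some } j\le\rank D. \label{eq:cover}
\ee
Indeed, for the first $j$ with $\ell_{j+1}<\ell_j/5$ we have $\ell_j/\ell_1\ge5^{1-n}$.

For a Riemannian metric $g$ we write $g(X)$ for the squared length of a tangent vector and $g(X,X')$ for the inner product, omitting the base point. A unitarily invariant metric on $\cP_m^\circ$ can be used on any $m$-dimensional inner product space.

\begin{definition}
Let $\alpha_n=2^{n-1}n!$ and $r=\ell_1^{\alpha_n}$. Put $g_0=0$ and $g_1=dr^2$. Given constants $R_2,R_3,\ldots>0$, define $g_n$ on $\cP_n^\circ$ recursively by
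\be
g_n=dr^2+R_n^2r^2h,\qquad
h(\dot D)=\sum_{j=1}^n\chi_j\left(\Big\|\frac{d}{dt}\frac{H_j}{\ell_1}\Big\|_2^2+g_{n-j}(\nabla T_j)\right), \label{eq:def}
\ee
where $g_{n-j}$ is taken at the point $T_j$.
\end{definition}

The form $h$ is smooth and unitarily invariant, and it does not depend on $R_n$. It is pulled back, by $D\mapsto D/\ell_1(D)$, from the positive definite part $Y^\circ$ of the compact set
\[
Y=\{D\in\cP_n:\ell_1(D)=1\}.
\]
On $Y^\circ$ the $j$-th bracket vanishes only if $\dot H_j=0$ and $\nabla T_j=0$, that is, only if $\dot D=0$. By (\ref{eq:cover}), $h$ is therefore a Riemannian metric on $Y^\circ$, and $g_n$ is one on $\cP_n^\circ$.

The point of the recursion is that heads and tails separate exactly across any wide gap.

\begin{lemma}[Splitting]\label{lem:split}
Let $1\le j<n$. On the part of $\cP_n^\circ$ where $\ell_{j+1}<6^{-n}\ell_j$, each of $h$ and $g_n$ has the form
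\be
b(\dot H_j)+w(H_j)^2\,g_{n-j}(\nabla T_j). \label{eq:split}
\ee
Here $b$ is a quadratic form and $w$ a positive function on $\cB_j$, both smooth and unitarily invariant. For $g_n$ the form $b$ is a Riemannian metric on $\cB_j$. For $h$ it is pulled back from a Riemannian metric on $\cB_j\cap Y$.
\end{lemma}
\textit{Proof.}
We use induction on $n$. In the given region $\chi_i=0$ for $i>j$. By (\ref{eq:local}), the functions $\ell_i$ and $\chi_i$ with $i\le j$ take the same values at $D$ and at $H_j$. The $j$-th term of $h$ thus has the form (\ref{eq:split}).

Consider a term with $i<j$, on the set where $\lambda_i>2\lambda_{i+1}$. Both $H_i$ and $E_i$ are smooth functions of $H_j$ there. By (\ref{eq:local}), the operator $T_i$ satisfies the hypothesis of the lemma in dimension $n-i$, with index $j-i$. Its head is $(H_j-H_i)/\ell_i$, a smooth function of $H_j$, and its tail is exactly $T_j$.

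Along a curve, take an isometry $e(t)$ onto $E_i(t)$ with $e^*\dot e=0$. Then $\nabla T_i$ is represented by the ordinary derivative of $e^*T_ie$, and the induction hypothesis applies to $g_{n-i}(\nabla T_i)$. Compressing first to $E_i$ and then to $E_j\subset E_i$ is the same as compressing to $E_j$. Hence the $i$-th bracket also has the form (\ref{eq:split}), with a positive weight. On $\cB_j\cap Y$ its first part vanishes only if $H_i$ and $(H_j-H_i)/\ell_i$ are both stationary, that is, only if $\dot H_j=0$.

Summing over $i$ gives the form (\ref{eq:split}) for $h$. The positivity of $b$ and $w$ follows from (\ref{eq:cover}) applied to $H_j$. Since $r$ is a function of $H_j$, the statement for $g_n$ follows too.
\qed

\section{Proof of Theorem \ref{th:main}\label{sec:proof}}
We call a smooth function on $\cP_n^\circ$ \emph{tame} if it and the $g_n$-length of its differential are bounded on bounded sets. Sums and products of tame functions are tame. Theorem \ref{th:main} will follow from the next proposition, whose last item serves to carry the induction.

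\begin{proposition}\label{prop:ind}
If $R_2,R_3,\ldots$ are successively chosen large enough, the following hold for every $n$.
\begin{itemize}
\item[(i)] The distance of $g_n$ extends to a complete metric $\delta_n$ on $\cP_n$, with $\delta_n(0,\cdot)=r$, which is H\"older equivalent to the norm distance on bounded sets.
\item[(ii)] $(\cP_n,\delta_n)$ is CAT(0).
\item[(iii)] The functions $v_1^{\alpha_n},\ldots,v_n^{\alpha_n}$ are convex.
\item[(iv)] For skew-Hermitian $\xi,\xi'$, the function $g_n([\xi,D],[\xi',D])$ is tame, and the $1$-form $\beta_\xi=g_n([\xi,D],\cdot)$ is a finite sum $\sum f\,du$ with $f$ and $u$ tame.
\end{itemize}
\end{proposition}

Given (i), tame functions are $\delta_n$-Lipschitz on bounded sets and so extend continuously to $\cP_n$. For $n=1$ the space is a half-line with coordinate $r$, and the proposition is clear. We fix $n\ge2$, assume the proposition in all lower dimensions, and study $(Y^\circ,h)$.

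Let $D_0\in Y$ have rank $j$, and put $m=n-j$ and $B=\cB_j\cap Y$. For $y\in B$ near $D_0$, choose an isometry $e(y)$ onto $\ker y$, depending smoothly on $y$. Then
\[
(y,T)\mapsto D=y+\ell_j(y)\,e(y)Te(y)^*,\qquad T\in\cP_m,\quad\ell_1(T)<6^{-n},
\]
is a chart onto a neighbourhood of $D_0$ in $Y$. Its inverse is $y=H_j$, $T=e^*T_je$. Both maps are restrictions of smooth maps, so the chart is locally bi-Lipschitz for the matrix norms. The range of $T$ is a $\delta_m$-ball about $0$, and $D\in Y^\circ$ exactly when $T\in\cP_m^\circ$. By Lemma \ref{lem:split},
\be
h=b(\dot y)+w(y)^2\,g_m\big(\dot T+[\Gamma(\dot y),T]\big), \label{eq:chart}
\ee
where $\Gamma(\dot y)=e^*\dot e$ is skew-Hermitian. For $j=n$ there is no variable $T$; we then take $b=h$ and $w=1$.

\begin{lemma}\label{lem:Y}
The distance of $h$ extends to a metric $d_Y$ on $Y$ that is H\"older equivalent to the norm distance. The space $(Y,d_Y)$ is compact and geodesic.
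\end{lemma}
\textit{Proof.}
By (iv) in dimension $m$, the length of $[\Gamma(\dot y),T]$ is locally bounded by a constant times that of $\dot y$. So on a product of small balls about $(D_0,0)$, the form (\ref{eq:chart}) is comparable to $b+g_m$. A curve that starts in a smaller such product must have length bounded below in order to leave the larger one. Near $D_0$, the distance of $h$ is therefore comparable to the product distance of $B\times\cP_m$.

It follows that it extends continuously to $Y$ and separates points. By (i) in dimension $m$ it is locally H\"older equivalent to the norm distance, and by compactness globally so. Being the compact completion of a length space, $Y$ is geodesic.
\qed

We cover $Y$ by finitely many compact sets, each inside a chart. In the next three lemmas $L$ is sufficiently small, and all constants are uniform over these sets.

Without the term $\Gamma$, (\ref{eq:chart}) would be a warped product, for which curvature bounds are known \cite{AB}. The next lemma removes this term up to second order, even though the fibre is singular.

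\begin{lemma}\label{lem:model}
The space $Y$ satisfies the hypothesis of Lemma \ref{lem:crit}.
\end{lemma}
\textit{Proof.}
Let $z_0=(y_0,T_0)$ be the centre of the ball. Use normal coordinates $y$ for $b$ at $y_0$, and replace $e$ by the frame that is parallel along the radial geodesics from $y_0$. Then $\Gamma$ vanishes on radial vectors. In a basis $\xi_s$ of the skew-Hermitian $m\times m$ matrices we therefore have
\beas
b(\dot y)&=&(1+O(|y|^2))\,|\dot y|^2,\\
w(y)&=&\omega(y)+O(|y|^2),\\
\Gamma(\dot y)&=&\sum_s\langle F_sy,\dot y\rangle\,\xi_s+O(|y|^2|\dot y|),
\eeas
where $\omega$ is affine and the $F_s$ are real skew-symmetric matrices.

We work on $V_\rho=\{|y|<\rho,\ \delta_m(T,T_0)<\rho\}$ for small $\rho$, with tangent vectors normalised by $|\dot y|^2+g_m(\dot T)=1$. Write $\beta_{\xi_s}=\sum f\,du$ as in (iv), and put
\[
\sigma_s=\sum f(T_0)\,(u-u(T_0)).
\]
Then $\sigma_s=O(\rho)$, $d\sigma_s=O(1)$ and $\beta_{\xi_s}-d\sigma_s=O(\rho)$. In terms of the skew-symmetric matrix $S(T)=\omega(0)^2\sum_s\sigma_s(T)F_s$, expanding (\ref{eq:chart}) gives
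\[
h=|\dot y|^2+2\langle\dot Sy,\dot y\rangle+\omega(y)^2g_m(\dot T)+O(\rho^2).
\]
Now define
\[
\Psi(y,T)=(x,T),\qquad x=\exp(S(T))\,y .
\]
Since $\exp S$ is orthogonal, $\Psi$ is a homeomorphism of $V_\rho$ that fixes the centre, and a diffeomorphism where $T$ is positive definite. We have $x=y+O(\rho^2)$ and $\exp(-S)\dot x=\dot y+\dot Sy+O(\rho^2)$, with $\dot Sy=O(\rho)$. Hence
\be
h=(1+O(\rho^2))\,\Psi^*h_0,\qquad h_0=|\dot x|^2+\omega(x)^2g_m(\dot T). \label{eq:model}
\ee

Let $Z$ be the completion of $\{\omega>0\}\times\cP_m^\circ$ with respect to $h_0$. If $\omega$ is constant, $Z$ is the product of a Euclidean space and a rescaled copy of $\cP_m$. Otherwise let $c$ be the length of the gradient of $\omega$, put $x_1=\omega/c$, and let $x'$ be the coordinates orthogonal to that gradient. Then
\[
h_0=|dx'|^2+dx_1^2+c^2x_1^2g_m,
\]
so $Z$ is the product of a Euclidean space and $\cone(c\cP_m)$. In both cases $Z$ is CAT(0), by (ii) and Berestovskii's theorem.

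Both $h$ and $h_0$ are uniformly comparable to the product metric on $V_\rho$. We can thus take $\rho$ to be a fixed multiple of $L$ such that, in either metric, a curve from the centre needs length $20L$ to leave $V_\rho$. Distances between points within $3L$ of the centre are then computed inside $V_\rho$. By (\ref{eq:model}), $\Psi^{-1}$ maps the closed $2L$-ball of $Z$ onto a set containing the closed $L$-ball of $Y$, with bi-Lipschitz constant $1+O(L^2)$.
\qed

In particular, nearby points of $Y$ have unique midpoints. We need to know the base coordinate of a midpoint approximately. For its tail we need a statement without an additive error, because the $v_k$ can vanish.

\begin{lemma}\label{lem:mid}
Let $z=(y,T)$ be the midpoint of $z_0=(y_0,T_0)$ and $z_1=(y_1,T_1)$, where $d_Y(z_0,z_1)=L$.
\begin{itemize}
\item[(a)] For each fixed smooth function $f$ on $B$, scalar or matrix valued,
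\[
f(y)=\frac{f(y_0)+f(y_1)}2+O(L^2).
\]
\item[(b)] There is a number $\tau=1/2+O(L)$ such that $u(T)\le(1-\tau)u(T_0)+\tau u(T_1)$ for every unitarily invariant convex function $u$ on $\cP_m$.
\end{itemize}
\end{lemma}
\textit{Proof.}
(a) Use the preceding construction centred at $z_0$, and let $z'$ be the midpoint of $\Psi z_0$ and $\Psi z_1$ in $Z$. By (\ref{eq:cn}),
\[
d_Z(\Psi z,z')^2\le\frac{L^2}4\left((1+CL^2)^2-(1+CL^2)^{-2}\right)=O(L^4).
\]
The Euclidean coordinates of $Z$ are affine along geodesics. If there is a cone factor, its coordinate $x_1$ is the distance to the origin in a flat sector, and it is uniformly bounded below on $V_\rho$. So $x(z')$ is the average of the endpoint values up to $O(L^2)$. Since $x$ is Lipschitz on $Z$ and $x=y+O(L^2)$, we get $y=(y_0+y_1)/2+O(L^2)$ in normal coordinates. Taylor's formula gives (a).

(b) Choose smooth curves $[0,1]\to Y^\circ$ of constant speed whose endpoints tend to $z_0,z_1$ and whose lengths tend to $L$. By compactness and uniqueness of the midpoint, their values at $1/2$ tend to $z$. Along one such curve, let $X(t)$ be the matrix of the tail in a frame that is parallel along the base curve $y(t)$. The squared length of the curve is its energy,
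\[
\int_0^1b(\dot y)\,dt+\int_0^1w^2g_m(\dot X)\,dt .
\]
Put $J=\int_0^1w^{-2}dt$ and $\tau=J^{-1}\int_0^{1/2}w^{-2}dt$. Then $\tau=1/2+O(L)$, because $w$ varies by $O(L)$.

Keep $y(t)$, and replace $X$ by an almost shortest curve in $\cP_m^\circ$ with the same endpoints, run at speed proportional to $w^{-2}$. The new curve stays in the chart, since balls of $\cP_m$ are convex. The second integral becomes arbitrarily close to $\delta_m(X(0),X(1))^2/J$. The total energy cannot fall below the squared distance of the endpoints, so the original curves satisfy
\[
\int_0^1w^2g_m(\dot X)\,dt\le\delta_m(X(0),X(1))^2/J+o(1).
\]
Apply the Cauchy--Schwarz inequality on each half of $[0,1]$, and pass to a subsequence along which $J$, $\tau$ and the frames at $0$, $1/2$ and $1$ converge. We obtain matrices $X_0,X_{1/2},X_1$, unitarily equivalent to $T_0,T,T_1$, with
\[
\frac{\delta_m(X_0,X_{1/2})^2}{\tau}+\frac{\delta_m(X_{1/2},X_1)^2}{1-\tau}\le\delta_m(X_0,X_1)^2 .
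\]
The reverse inequality follows from the triangle and Cauchy--Schwarz inequalities, so equality holds in both of them. Thus $X_{1/2}$ is the point with parameter $\tau$ on the geodesic from $X_0$ to $X_1$, which proves (b).
\qed

\begin{lemma}\label{lem:vol}
For each $k$, the restriction $\psi$ of $v_k^{\alpha_n}$ to $Y$ satisfies (\ref{eq:almost}).
\end{lemma}
\textit{Proof.}
We keep the notation of Lemma \ref{lem:mid}. If $k\le j$, then $\lambda_1\cdots\lambda_k=\|y^{\wedge k}\|$, where $y^{\wedge k}$ is the $k$-th antisymmetric tensor power. This norm is locally bounded away from zero. Lemma \ref{lem:mid}(a) and the triangle inequality give (\ref{eq:almost}) for $\|y^{\wedge k}\|$. Raising to the power $\alpha_n/k\ge1$ gives it for $\psi$.

If $k>j$, then $\lambda_1\cdots\lambda_k=\lambda_1(y)\cdots\lambda_j(y)\,(\ell_j(y)\,v_{k-j}(T))^{k-j}$. Hence
\[
\psi=(f(y)\,u(T))^q,\qquad u=v_{k-j}^{\alpha_m},\qquad q=\frac{(k-j)\alpha_n}{k\alpha_m}\ge\frac{\alpha_n}{n\alpha_{n-1}}=2,
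\]
with $f$ smooth and positive on $B$. The function $u$ is convex by (iii). Lemma \ref{lem:mid}(b) yields
\[
\psi(z)^{1/q}\le a_0\psi(z_0)^{1/q}+a_1\psi(z_1)^{1/q},\qquad
a_0=(1-\tau)\frac{f(y)}{f(y_0)},\quad a_1=\tau\frac{f(y)}{f(y_1)} .
\]
By Lemma \ref{lem:mid}(a), the two quotients are $1+\epsilon+O(L^2)$ and $1-\epsilon+O(L^2)$ for some $\epsilon=O(L)$. Therefore $a_0+a_1=1+O(L^2)$ and $a_0-a_1=O(L)$, so that $2(a_0^2+a_1^2)=1+O(L^2)$. The Cauchy--Schwarz inequality now gives (\ref{eq:almost}) for $\psi^{2/q}$. Raising to the power $q/2\ge1$ gives it for $\psi$.
\qed

\textit{Proof of Proposition \ref{prop:ind}.}\\
By (\ref{eq:def}) and Lemma \ref{lem:Y}, the completion of $(\cP_n^\circ,g_n)$ is $\cone(R_nY)$. We identify it with $\cP_n$ through $D\mapsto(r(D),D/\ell_1(D))$. Let $A,A'\in Y$ and $0\le s\le t$. Up to constant factors,
\beas
\delta_n(sA,tA')&\asymp&(t^{\alpha_n}-s^{\alpha_n})+s^{\alpha_n}d_Y(A,A'),\\
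\|sA-tA'\|&\asymp&(t-s)+s\|A-A'\| .
\eeas
Comparing these term by term, with Lemma \ref{lem:Y}, proves (i).

For large $R_n$, (ii) follows from Lemmas \ref{lem:crit} and \ref{lem:model} and Berestovskii's theorem. Since $v_k^{\alpha_n}=r\psi$, (iii) follows from Lemmas \ref{lem:convex} and \ref{lem:vol}.

It remains to prove (iv). We first do so for $h$, calling a smooth function on $Y^\circ$ tame if it and the $h$-length of its differential are bounded. Along the curve $\exp(t\xi)D\exp(-t\xi)$ the head has velocity $[\xi,y]$. The compressed derivative of the tail is $[\xi_y,T]$, where $\xi_y=e(y)^*\xi e(y)$. In a chart we thus have
\beas
h([\xi,D],[\xi',D])&=&b([\xi,y],[\xi',y])+w^2g_m([\xi_y,T],[\xi'_y,T]),\\
h([\xi,D],\dot D)&=&b([\xi,y],\dot y)+w^2\beta_{\xi_y}(\dot T)+w^2g_m([\xi_y,T],[\Gamma(\dot y),T]).
\eeas
Expand $\xi_y$, $\xi'_y$ and $\Gamma$ in the basis $\xi_s$, and use (iv) in dimension $m$. Smooth functions of $y$ and tame functions of $T$ are locally tame for $h$. So near each point of $Y$, the first expression is tame and the second is a finite sum $\sum f\,du$ with $f,u$ tame.

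Products of smooth bump functions of $y$ and of $\delta_m(0,T)$ are tame, and they yield a finite tame partition of unity. If $\phi$ is one of its members and $\phi'$ is a tame bump function equal to $1$ near the support of $\phi$, then $\phi f\,du=(\phi f)\,d(\phi'u)$. Both statements therefore hold on all of $Y^\circ$.

Finally, $r$ is tame on $\cP_n^\circ$, and by (\ref{eq:def}) so is $rf$ for every tame $f$ on $Y^\circ$. Conjugation preserves $r$, so passing from $h$ to $g_n$ multiplies both expressions by $R_n^2r^2$. The identities $r^2f=r\,(rf)$ and
\[
r^2f\,du=(rf)\,d(ru)-(rfu)\,dr
\]
complete the proof of (iv), and with it the induction.
\qed

\textit{Proof of Theorem \ref{th:main}.}\\
Fix the constants as in Proposition \ref{prop:ind}, and define
\[
d_\alpha(A,B)=\delta_n(A^\gamma,B^\gamma),\qquad\gamma=\alpha/\alpha_n .
\]
The map $D\mapsto D^\gamma$ is a diffeomorphism of $\cP_n^\circ$. On bounded subsets of $\cP_n$, it and its inverse are H\"older continuous. So (a) and (c) follow from (i) and (ii). The metric $\delta_n$ is unitarily invariant and homogeneous of degree $\alpha_n$, which gives (b). Since $v_k(D^\gamma)^{\alpha_n}=v_k(D)^\alpha$, (d) follows from (iii).
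\qed

\textit{Proof of Corollary \ref{cor:mean}.}\\
We use three facts about CAT(0) spaces \cite[Sections 4 and 6]{sturm}. The mean $M$ exists, is unique, and lies in every closed convex set containing the data. It satisfies $F(M)\le\sum_ip_iF(D_i)$ for continuous convex $F$. The means of two data sets with the same weights satisfy $d(M,M')\le\sum_ip_i\,d(D_i,D_i')$.

The second fact gives the first inequality in (a), and hence the bound on the rank. The log-majorisation follows from H\"older's inequality,
\[
\sum_ip_i\prod_{l=1}^k\lambda_l(D_i)^{\alpha/k}\le\prod_{l=1}^k\Big(\sum_ip_i\lambda_l(D_i)^\alpha\Big)^{1/k}.
\]
Part (b) follows from the third fact and Theorem \ref{th:main}(a), since balls about $0$ are convex.

For (c), note that $M=M_\alpha^\gamma$ is the $\delta_n$-mean of the matrices $D_i^\gamma=I+\gamma\log D_i+O(\gamma^2)$. It lies within $O(\gamma)$ of $I$, where $g_n$ is smooth. The initial velocities of the geodesics from $M$ to the data are $D_i^\gamma-M+O(\gamma^2)$, and their weighted sum is zero. Hence $M=I+\gamma\sum_ip_i\log D_i+O(\gamma^2)$, which gives the limit.

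Next let $K\subset Y^\circ$ be a closed ball of $R_nY$ about $I/\ell_1(I)$, of positive radius less than $\pi/2$. The cone over $K$ is closed and convex. If $c_n$ is small enough, it contains all matrices of condition number at most $e^{c_n/\alpha_n}$. It then contains all $D_i^\gamma$, and so it contains $M$. Moving from the apex towards $I$ initially decreases the distance to every $D_i^\gamma$, so $M\ne0$. Thus $M$ is positive definite.
\qed

\section{Proof of Theorem \ref{th:price}\label{sec:price}}
\textit{Proof of (a).}
The quadrant
\[
\Sigma=\{\diag(s,t,\ldots,t):s,t\ge0\}
\]
is the fixed point set of the conjugations by $1\oplus U$, with $U$ unitary. These are isometries, so $\Sigma$ is convex. The two edges of $\Sigma$ form the zero set of $v_n$ in $\Sigma$. Their union is therefore convex, and so it is a geodesic line.

We first show that $\Sigma$ is a metric cone. The set $\Sigma_1=\{A\in\Sigma:d(0,A)=1\}$ is an arc with its endpoints on the edges. Fix $0<c<1$. For $A\in\Sigma_1$ let $A_c$ be the point with parameter $c$ on the geodesic from $0$ to $A$, and put $f(A)=c^{-1/\alpha}A_c$. By homogeneity and convexity of the distance, $f$ is a $1$-Lipschitz map of $\Sigma_1$ to itself. It fixes both endpoints, so it is onto, and by compactness it is an isometry \cite[Theorem 1.6.15]{BBI}.

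As $f$ is an increasing homeomorphism of an arc, the iterates of any point converge. Consecutive iterates are at constant distance, so $f$ is the identity. Thus the rays of $\Sigma$ are geodesics, and $d(A_c,A'_c)=c\,d(A,A')$ for all $c$. The angle at $0$ therefore equals its Euclidean comparison angle. By the flat triangle lemma \cite[II.2.9]{BH} and homogeneity, two rays at angle less than $\pi$ bound a flat sector. It consists of the rays between them, because the geodesic from $A$ to $A'$ projects injectively to the arc $\Sigma_1$.

Suppose now that no geodesic between positive definite matrices passes through $0$. Then any two interior rays of $\Sigma$ are at angle less than $\pi$. Letting them tend to the edges, we see that $\Sigma$ is isometric to a half-plane $\{(x_1,x_2):x_2\ge0\}$. We take the edge $t=0$ as the positive $x_1$-axis.

On this half-plane, $F=v_n^\alpha$ and $G=v_k^\alpha$ are continuous, non-negative and positively homogeneous of degree one, with convex sublevel sets. They are therefore subadditive. Since $F$ vanishes on the whole $x_1$-axis,
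\[
F(x_1,x_2)=x_2F(0,1),\qquad F(0,1)>0 .
\]
Since $k\ge2$, $G$ vanishes on the positive $x_1$-axis, so $G(x_1,x_2)\le x_2G(0,1)$ for $x_1\ge0$. Hence $v_k/v_n$ is bounded on the positive definite matrices of $\Sigma$ near $\diag(1,0,\ldots,0)$. But at $\diag(1,t,\ldots,t)$, $t<1$, this ratio is $t^{1/n-1/k}$, which is unbounded as $t\to0$. This contradiction proves (a).
\qed

\textit{Proof of (b).}
Write $Q=D^\alpha$, and define
\[
\Phi(D)=\Big(Q-\frac{\trace Q}{n}\,I,\ (\det Q)^{1/n}\Big).
\]
For traceless Hermitian $W$, the function $\det(W+tI)^{1/n}$ increases from $0$ to $\infty$ on $t\ge-\lambda_n(W)$, with derivative at least $1$. So $\Phi$ is a bijection from $\cP_n$ onto a closed Euclidean half-space, and a diffeomorphism between the interiors. It is H\"older continuous on bounded sets. So is its inverse, because for positive semidefinite $Q=W+tI$ and $Q'=W'+t'I$ the same derivative bound and the monotonicity of the determinant give
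\[
|t-t'|\le\|W-W'\|+|(\det Q)^{1/n}-(\det Q')^{1/n}| .
\]
The pull-back of the Euclidean distance by $\Phi$ thus satisfies Theorem \ref{th:main}(a)--(c).

Along its geodesics $v_n^\alpha=(\det Q)^{1/n}$ is affine. This gives (\ref{eq:main}) for $k=n$ and shows that $\cP_n^\circ$ is convex. The matrix $D(p)^\alpha$ has the same traceless part as $(1-p)D_1^\alpha+pD_2^\alpha$, and by Minkowski's inequality its determinant is no larger. Hence $D(p)^\alpha\le(1-p)D_1^\alpha+pD_2^\alpha$. Taking largest eigenvalues gives (\ref{eq:main}) for $k=1$.
\qed

\end{document}
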